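# COLINVEXITY MULTIPLIERS OF ANALYTIC FUNCTIONS: THE EXACT ORDER IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A differentiable pseudoconvex function satisfies the gradient inequality of convex analysis once its derivative term is multiplied by a suitable positive function. We ask how close to 1 this multiplier can be kept near a minimizer of a nonconstant real analytic pseudoconvex function. If the finite orders of vanishing along lines through the minimizer are at most $m$, the worst case in two variables is a factor of order exactly $m/\log m$. The lower bound comes from explicit polynomials, which also have no continuous multiplier. In $n\ge3$ variables we place the factor between constant multiples of $m/\log m$ and $\min(n,m)^2m^2$. Analytic colinvex maps in finite dimensions have multipliers locally bounded away from $0$ and $\infty$ when the ordering cone is polyhedral, but need not have them for the Lorentz cone.

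**Key words:** *colinvex, Chebyshev polynomial, Markov inequality, pseudoconvex function, tilted convexity*

**Mathematics Subject Classification:** *26B25, 41A17, 90C26*

## 1 Introduction

Several classes of generalized convex functions can be described by inserting a positive factor in a first order relation. Chew and Choo [5] did so for pseudolinear functions, and the b-vex functions of Bector and Singh [3] rest on a similar idea. By a result of Linh and Penot [9, Propositions 2.4–2.6], a differentiable function $f$ on an open convex set $C$ is pseudoconvex exactly when it is *colinvex*: for some $\lambda:C\times C\to\,]0,+\infty[$,
$$f(w)\ge f(x)+\lambda(w,x)f'(x)(w-x)\qquad(w,x\in C).\tag{1.1}$$
This characterization gives no control on the size or the regularity of $\lambda$.

Bounds on $\lambda$ and $1/\lambda$ turn (1.1) into the *tilted convexity* of Martínez-Rubio [10]. That property implies quasar-convexity [8] when a minimizer exists, and the bounds govern the cost of the accelerated method in [10, Theorem 5]. Pedramfar, Khanna, Quinn and Aggarwal [13] identify pseudoconvexity as a degenerate end of the tilted scale. For general invexity kernels, continuity is examined in [15] and explicit constructions are given in [12]. We know of no earlier estimate of $\lambda$ in terms of the order of a minimizer.

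Let $\kappa_n(m)$ be the worst case, over analytic pseudoconvex functions of $n$ variables, of the factor by which $\lambda$ must differ from 1 near a minimizer whose finite orders along lines are at most $m$. Our main result is that, for absolute constants $c_1,c_2>0$,
$$c_1\frac m{\log m}\le\kappa_2(m)\le c_2\frac m{\log m}\qquad(m\ge2).$$
Thus analyticity yields a uniform local version of (1.1), but no absolute constant will do. Moreover, $\lambda$ cannot be required to be continuous, even for polynomials which are pseudoconvex on the whole plane.

Section 2 reduces the question to weighted homogeneous polynomials. Section 3 contains the examples. Section 4 gives a polynomial upper bound in every dimension and the matching bound in the plane. We do not determine the exact order for $n\ge3$. Section 5 treats smooth functions and the vector-valued colinvex maps of [9].

## 2 Multipliers and Principal Parts

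Throughout, $C$ is an open convex subset of $\mathbb R^n$. A differentiable function $f:C\to\mathbb R$ is *pseudoconvex* if $f(w)<f(x)$ implies $f'(x)(w-x)<0$. It is then quasiconvex, so that
$$f(w)\le f(x)\ \Longrightarrow\ f'(x)(w-x)\le0.\tag{2.1}$$
Conversely, a differentiable quasiconvex function on $C$ whose critical points are minimizers is pseudoconvex [6].

**Definition 2.1.** A *multiplier* of $f$ on $U\subset C$ is a positive function $\lambda$ satisfying (1.1) on $U\times U$. We denote by $\kappa(f,U)$ the infimum of the numbers $c\ge1$ for which some multiplier on $U$ has its values in $[1/c,c]$. For $a\in C$, we denote by $\kappa(f,a)$ the infimum of $\kappa(f,U)$ over the neighborhoods $U$ of $a$.

For $f$ pseudoconvex and $f(x)<f(w)$, put
$$\rho_f(x,w):=\max\Big\{\frac{f'(x)(w-x)}{f(w)-f(x)},\ \frac{f(w)-f(x)}{f'(w)(w-x)}\Big\}.$$
This quantity is unaffected by affine changes of variables and by multiplying $f$ by a positive constant.

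**Lemma 2.2.** *Let $f$ be pseudoconvex and $c\ge1$. A multiplier on $U$ with values in $[1/c,c]$ exists if and only if $\rho_f(x,w)\le c$ for all $x,w\in U$ with $f(x)<f(w)$.*

*Proof.* For necessity, write (1.1) for $(w,x)$ and for $(x,w)$. For sufficiency, take $\lambda(w,x)=1/c$ if $f(w)\ge f(x)$ and $\lambda(w,x)=c$ otherwise. The case $f(w)=f(x)$ is covered by (2.1). □

**Lemma 2.3.** *Let pseudoconvex $C^1$ functions $f_j$ converge in the $C^1$ norm to $g$ on a ball centered at $p$, with $g'(p)\ne0$. If $x_j,w_j\to p$ and $f_j(x_j)<f_j(w_j)$, then $\limsup_j\rho_{f_j}(x_j,w_j)\le1$.*

*Proof.* Choose $v$ with $g'(p)v=1$, fix $\theta>1$, and set $\delta_j:=f_j(w_j)-f_j(x_j)\to0$. For large $j$ we have $f_j(w_j-\theta\delta_jv)<f_j(x_j)$ and $f_j(x_j+\delta_jv/\theta)<f_j(w_j)$. By (2.1),
$$f_j'(x_j)(w_j-x_j)\le\theta\delta_jf_j'(x_j)v,\qquad f_j'(w_j)(w_j-x_j)\ge\theta^{-1}\delta_jf_j'(w_j)v.$$
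Let $j\to\infty$ and then $\theta\to1$. □

In particular, $\kappa(f,a)=1$ if $f$ is pseudoconvex of class $C^1$ and $a$ is not a minimizer.

Now let $a$ be a minimizer of a nonconstant analytic pseudoconvex function $f$. We may assume $a=0$ and $f(0)=0$. The order $\operatorname{ord}v$ of $s\mapsto f(sv)$ at $0$ is even or infinite. Since
$$0\le f(s(v+v'))\le\max\{f(2sv),f(2sv')\},$$
the sets $\{v:\operatorname{ord}v\ge k\}$, $k\le\infty$, form a chain of linear subspaces. Choose a basis $e_1,\dots,e_n$ containing a basis of each of them. Number it so that $e_1,\dots,e_l$ have finite orders $m_1\le\dots\le m_l$ and the other vectors have infinite order.

**Definition 2.4.** (a) The *type* of the minimizer is $m_l$. We denote by $\kappa_n(m)$ the supremum of $\kappa(f,a)$ over all such functions of $n$ variables and all minimizers of type at most $m$.

(b) Let $A:=\operatorname{diag}(1/m_1,\dots,1/m_l)$. A *model* of orders $m_1,\dots,m_l$ is a pseudoconvex polynomial $P$ on $\mathbb R^l$, positive off the origin, such that $P(t^Az)=tP(z)$ for $t>0$. We write $B:=\{P\le1\}$.

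A model has degree $m_l$, has compact sublevel sets, and satisfies Euler's relation $P'(z)Az=P(z)$. It is constant on no line, hence on no segment. Between two points of equal value there is thus a point of smaller value, and so
$$z\ne z',\ P(z)=P(z')\ \Longrightarrow\ P'(z)(z'-z)<0.\tag{2.2}$$

For convex functions, the weighted principal part used below is due to Schulz [14].

**Proposition 2.5.** *In the above coordinates $(z,y)\in\mathbb R^l\times\mathbb R^{n-l}$, the limit $P(z):=\lim_{t\to0_+}f(t^Az,0)/t$ is a model, and $\kappa(f,0)=\kappa(P,\mathbb R^l)$.*

*Proof.* Put $f_t(z,y):=f(t^Az,y)/t$, and note that $f_t(0,y)=0$. For a small $\varepsilon>0$, the values $f_t(\pm\varepsilon e_i)$ stay bounded as $t\to0$. By quasiconvexity, $f_t$ stays bounded on the convex hull of these points. Hence the expansion $f=\sum c_\alpha(y)z^\alpha$ has no term of weight $\sum\alpha_i/m_i<1$. Therefore $f_t$ converges in $C^1$ to the part of weight 1, for $z$ bounded and $y$ small.

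It follows that $P$ is a nonnegative, quasiconvex, weighted homogeneous polynomial. Its zero set is convex and algebraic, hence a linear subspace, and is invariant under $t^A$. If it were nontrivial, it would contain an eigenvector $v$ of $A$, with eigenvalue $1/k$, say. The choice of the basis gives $\operatorname{ord}v=k$, so $P(v)>0$, a contradiction. By Euler's relation, $0$ is the only critical point. Thus $P$ is a model.

If $P(z)<P(z')$, then $\rho_P(z,z')$ is the limit of $\rho_f((t^Az,0),(t^Az',0))$. So $\kappa(P,\mathbb R^l)\le\kappa(f,0)$.

Conversely, let $x_j,w_j\to0$ with $f(x_j)<f(w_j)=:t_j$. Let $\bar x_j,\bar w_j$ be their preimages under $(z,y)\mapsto(t_j^Az,y)$. On a large sphere $|z|=R$ we have $f_{t_j}(z,y)>1$ for small $y$ and large $j$, whereas $f_{t_j}(0,y)=0$. Quasiconvexity shows that $\bar x_j,\bar w_j$ are bounded. Along a subsequence they tend to $(z,0),(z',0)$, with $P(z)\le P(z')=1$.

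Consider $\rho_f(x_j,w_j)=\rho_{f_{t_j}}(\bar x_j,\bar w_j)$. If $P(z)<1$, it tends to $\rho_P(z,z')$. If $P(z)=1$ and $z\ne z'$, it tends to $0$ by (2.2). If $z=z'$, its upper limit is at most 1 by Lemma 2.3. Lemma 2.2 now gives $\kappa(f,0)\le\kappa(P,\mathbb R^l)$. □

The next lemma is a quantitative form of Fenchel's description of convexity by the support functions of sublevel sets [7].

**Lemma 2.6.** *For a model $P$, let $K(P)$ be the supremum of the numbers $K>0$ such that, for some $z,w$,*
$$u:=P'(z)=KP'(w),\qquad 1=P(z)\le P(w)=:t.\tag{2.3}$$
*Then $\kappa(P,\mathbb R^l)\le K(P)$. Moreover, (2.3) implies $K=u(Aw)/t$.*

*Proof.* The last assertion is Euler's relation. Given a linear form $u\ne0$, let
$$h(s):=\max\{u(z):P(z)\le s\}=\max_{z\in B}u(s^Az).$$
For $s>0$, a maximizer $z_s$ in the first expression satisfies $u=\mu_sP'(z_s)$ with $\mu_s>0$, and it is unique by (2.2). Hence $h$ is of class $C^1$ on $]0,+\infty[$, with $h'(s)=u(Az_s)/s=\mu_s$. By homogeneity, $h'(t)\le K(P)h'(s)$ for $0<s\le t$.

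Let $s=P(x)<P(w)=t$. If $x\ne0$, the choice $u=P'(x)$ gives $h'(s)=1$ and
$$u(w-x)\le h(t)-h(s)\le K(P)(t-s).$$
If $x=0$, then $P'(x)(w-x)=0$. The choice $u=P'(w)$ gives $h'(t)=1$ and $u(w-x)\ge h(t)-h(s)\ge(t-s)/K(P)$. Apply Lemma 2.2. □

## 3 Polynomials with Large Multipliers

Quasiconvex homogeneous polynomials of even degree are convex [1], so unequal orders are needed.

Let $\alpha,\beta$ be the roots of $\zeta^2-y\zeta+x$. The set where $|\alpha|,|\beta|\le1$ is the classical stability triangle. Near two of its sides the dominant root has straight level lines, and its gradient blows up towards a double root. We shall reproduce this behavior with a polynomial. The power sum $\alpha^{2k}+\beta^{2k}$ oscillates where the roots are complex, but changing three of its coefficients makes it pseudoconvex.

**Theorem 3.1.** *For every sufficiently large even integer $k$, the polynomial*
$$P(x,y):=\alpha^{2k}+\beta^{2k}+k^7x^k+k^2x^{k-1}y^2+k^4x^{k-2}y^4$$
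*is a model of orders $k$ and $m:=2k$. Any multiplier of $P$ on a neighborhood of $0$ takes values at least $m/(64\log m)$, and values at most $64\log m/m$, at pairs of points arbitrarily near $0$. In particular, it is not continuous.*

*Proof.* **(a) Reduction to one variable.** Let $T_k$ be the Chebyshev polynomial. For $x\ne0$ we have $P=x^kp(\tau)$, where $\tau:=y^2/x$ and
$$p:=d+g,\qquad d(\tau):=2T_k(\tau/2-1),\qquad g(\tau):=k^7+k^2\tau+k^4\tau^2.$$
On $[0,4]$ one has $|d'|\le k^2$ and $|d''|\le k^4/6$. Outside $[0,4]$ one has $d''>0$ and $|d'|\le k^2d/2$. Also $d'(0)=-k^2$. Hence
$$p''>0,\qquad p'(0)=0,\qquad p>k^7,\qquad\tau p'(\tau)>0\quad(\tau\ne0).$$
Since $P(0,y)=y^{2k}$, the polynomial $P$ is positive off the origin. It is weighted homogeneous, so $0$ is its only critical point and $\{P=1\}$ is a smooth simple closed curve. To see that $P$ is a model, it suffices to show that this curve has nonnegative curvature.

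With $\mu:=\tau p'/(kp)$, differentiation gives, for $xy\ne0$,
$$P_{xx}P_y^2-2P_{xy}P_xP_y+P_{yy}P_x^2=2k^2x^{3k-3}p^2p'\Big(1+\frac{2\tau p''}{p'}-\mu(2k-\mu)\Big).$$
The factor before the parenthesis is positive, since $x$ and $p'$ have the sign of $\tau$. By continuity, it remains to prove
$$1+\frac{2\tau p''}{p'}\ge\mu(2k-\mu)\qquad(\tau\ne0).\tag{3.1}$$
This is clear when $2k\mu\le1$. So assume $\tau p'>p/2$.

**(b) Estimates for $d$.** For $\tau\notin[0,4]$, write $\tau=4\cosh^2(\sigma/2)$ or $\tau=-4\sinh^2(\sigma/2)$, with $\sigma>0$. Then
$$d=2\cosh k\sigma,\qquad\nu:=\frac{\tau d'}{kd}=\nu_0\tanh k\sigma,\qquad\nu_0:=\sqrt{\frac{\tau}{\tau-4}},$$
and $\nu_0$ equals $\coth(\sigma/2)$ or $\tanh(\sigma/2)$ respectively. We claim that, for large $k$, our assumption implies
$$\tau\notin[0,4],\qquad d\ge k^4,\qquad|\tau g'|\le\tau d'.\tag{3.2}$$
If $|\tau|\le5$, then $|\tau g'|\le51k^4$, so $\tau d'\ge k^7/3$, and (3.2) follows from the bounds on $d'$ in (a). If $|\tau|>5$, then $e^\sigma\ge|\tau|/2$ and $\nu_0^2\ge5/9$. Thus
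$$\tau d'\ge d\ge(|\tau|/2)^k\ge3k^4\tau^2\ge|\tau g'|,$$
which proves the claim.

By (3.2), $k\sigma\ge3\log k$. For large $k$ it follows that
$$18/k\le\nu\le k/2,\qquad|\tau|\ge k^{-2}.\tag{3.3}$$
Chebyshev's equation reads $\tau(\tau-4)d''+(\tau-2)d'=k^2d$. It gives
$$1+\frac{2\tau d''}{d'}=\frac{\nu_0^2}{\nu}(2k-\nu)\ge\nu(2k-\nu).\tag{3.4}$$

**(c) Proof of (3.1).** Put $\eta:=g'/d'$ and $\varepsilon:=g/d>0$, so that $\mu=\nu(1+\eta)/(1+\varepsilon)$. Since $|\tau|\ge k^{-2}$, we have $0\le\tau g'\le3g$. Hence (3.2) and (3.3) give $0\le\eta\le\min(1,\varepsilon/6)$.

As $\tau g'+2\tau^2g''\ge0$, relation (3.4) shows that the left side of (3.1) is at least $\nu(2k-\nu)/(1+\eta)$. Furthermore, $\nu-\mu\le\nu\varepsilon/(1+\varepsilon)$ and $\nu/(2k-\nu)\le1/3$. Therefore
$$(1+\eta)^2\,\frac{2k-\mu}{2k-\nu}\le\Big(1+\frac\varepsilon2\Big)\Big(1+\frac{\varepsilon}{3(1+\varepsilon)}\Big)\le1+\varepsilon.$$
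This says that $\mu(2k-\mu)\le\nu(2k-\nu)/(1+\eta)$, and (3.1) follows.

**(d) The multipliers.** Set
$$\delta:=\frac{10\log k}{k},\qquad z:=(1-\delta,2-\delta),\qquad w:=(0,1+1/k),\qquad v:=w-z.$$
The roots $(\alpha,\beta)$ are $(1,1-\delta)$ at $z$ and $(1+1/k,0)$ at $w$. Their derivatives in the direction $v$ are
$$\dot\alpha=\frac{\alpha v_2-v_1}{\alpha-\beta},\qquad\dot\beta=v_2-\dot\alpha.$$
The numerator of $\dot\alpha$ equals $1/k$ at $z$ and $\delta/k+1/k^2$ at $w$.

The terms of $P$ other than $\alpha^{2k}$, and their derivatives along $v$, vanish at $w$. They are $o(1)$ at $z$ as $k\to\infty$, because $(1-\delta)^k\le k^{-10}$. Thus
$$P(w)-P(z)\to e^2-1,\qquad P'(z)v\sim2/\delta,\qquad P'(w)v\sim2e^2\delta.$$
By (1.1) and homogeneity, for all small $t>0$,
$$\lambda(t^Aw,t^Az)\le\big(5(e^2-1)+o(1)\big)\frac{\log k}k,\qquad\lambda(t^Az,t^Aw)\ge\Big(\frac{e^2-1}{20e^2}+o(1)\Big)\frac k{\log k}.$$
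Here the terms $o(1)$ depend only on $k$. Since $5(e^2-1)<32$ and $20e^2/(e^2-1)<32$, the result follows. □

## 4 Upper Estimates

We use two classical inequalities (see [4]). Let $\psi$ be a real polynomial of degree at most $D$ with $0\le\psi\le1$ on $[0,1]$. Markov's inequality gives $|\psi'(0)|\le D^2$. Bernstein's growth estimate gives, for complex $\zeta$,
$$|\psi(\zeta)|\le\big(\sqrt{|\zeta|}+\sqrt{1+|\zeta|}\big)^{2D}\le\min\big\{e^{2D\sqrt{|\zeta|}},\,(4|\zeta|+2)^D\big\}.\tag{4.1}$$

Our first bound holds in every dimension. Its use of a Blaschke product comes from the theory of Müntz polynomials [4], [11].

**Proposition 4.1.** *For $n\ge1$ and $m\ge2$ one has $\kappa_n(m)\le17\min(n,m/2)^2m^2$.*

*Proof.* By Proposition 2.5 and Lemma 2.6, it suffices to bound $K$ in (2.3). Let $a_1>\dots>a_N$ be the distinct eigenvalues of $A$. Then $a_j\le1/(2j)$ and $N\le\min(n,m/2)$.

Markov's inequality on segments gives $0\le u(z-z')\le m^2$ for $z'\in B$. Since $0\in B$, we get $|u|\le m^2$ on $B$. Write $w=t^Az'$ with $z'\in B$, and put
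$$g(s):=u(s^Az')=\sum_jc_js^{a_j},\qquad G(\zeta):=\sum_j\frac{c_j}{\zeta-a_j}.$$
Then $K=g'(t)$, and $|g|\le m^2$ on $[0,1]$. For $\operatorname{Re}\zeta<0$ we have $G(\zeta)=-\int_0^1g(s)s^{-\zeta-1}ds$. Hence $|G|\le2Nm^2$ when $\operatorname{Re}\zeta\le-1/(2N)$.

Apply the maximum principle to $G(\zeta)\prod_j(\zeta-a_j)/(\zeta+a_j+1/N)$ on the complementary half-plane, where it is holomorphic and vanishes at infinity. We obtain, on the whole unit circle,
$$|G|\le2Nm^2\prod_j\frac{1+a_j+1/N}{1-a_j}\le2eNm^2\prod_{j=1}^N\frac{2j+1}{2j-1}\le17N^2m^2.$$
Finally, $g'(t)=(2\pi i)^{-1}\oint_{|\zeta|=1}\zeta t^{\zeta-1}G(\zeta)\,d\zeta$, and $|t^{\zeta-1}|\le1$ on this circle. □

**Corollary 4.2.** *If $f$ is analytic and pseudoconvex on $C$, then $\kappa(f,U)<\infty$ for every compact convex $U\subset C$.*

*Proof.* By compactness, there are $c\ge1$ and $\varepsilon>0$ such that $\rho_f\le c$ for pairs in $U$ at distance at most $\varepsilon$. Let $\varphi:[0,1]\to\mathbb R$ be the restriction of $f$ to a segment of $U$.

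If $s<t$ and $\varphi'(s)>0$, then $\varphi(t)>\varphi(s)$ and $\varphi'(t)>0$. If the corresponding points are $\varepsilon$-close, then also $\varphi'(s)\le c^2\varphi'(t)$. By subdivision, $\varphi'(s)\le c^{2J}\varphi'(t)$ without this restriction, where $J:=\lceil\operatorname{diam}U/\varepsilon\rceil$. Integrating in $t$ with $s=0$, and in $s$ with $t=1$, gives $\rho_f\le c^{2J}$ on $U$. □

In the plane, Markov's inequality leads to a bound of order $m$. The logarithm is gained from the next lemma. It shows that an even polynomial cannot imitate $\cosh\omega$ on a long real interval without oscillating on the imaginary axis. In the rest of this section, the constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

**Lemma 4.3.** *Let $R$ be sufficiently large and $S:=R^{1/6}$. Let $Q$ be an even polynomial such that*

(a) *$|Q(\omega)|\le e^{9R}$ for complex $|\omega|\le R$;*

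(b) *$|Q(is)|\le30$ for $s\in[-R,R]$, and $\int_{-R}^R|Q'(is)|\,ds\le30$;*

(c) *$|Q(s)|\le Re^s$ for $s\in[0,R]$.*

*Then $|Q(S)|\lesssim e^S/S$.*

*Proof.* On the quarter disc $|\omega|\le R$, $0\le\arg\omega\le\pi/2$, the harmonic function $v(\omega):=\operatorname{Re}\big((e^{-i\pi/4}\omega)^{3/2}\big)$ lies between $|\omega|^{3/2}/3$ and $|\omega|^{3/2}$. The inequality
$$\log|Q(\omega)e^{-\omega}|\le\log R+27R^{-1/2}v(\omega)$$
holds on the boundary, hence inside. The same argument applies to the lower quarter disc. As $Q$ is even, $|Q(\omega)|\lesssim Re^{|\operatorname{Re}\omega|}$ for $|\omega|\le2S^2$. By Cauchy's estimate, $Q'$ satisfies a bound of the same form for $|\omega|\le S^2$.

For $s\in[S/2,S]$, apply Cauchy's formula at $s$ to
$$Q'(\omega)e^{-\omega}\Big(\frac{2s}{\omega+s}\Big)^7$$
on the half disc $\operatorname{Re}\omega\ge0$, $|\omega|\le S^2$. The diameter contributes $O(1/S)$ by (b). The arc contributes $O(RS^{-7})=O(1/S)$. Thus $|Q'(s)|\lesssim e^s/S$. Integrating and using (c), we get $|Q(S)|\lesssim Re^{S/2}+e^S/S\lesssim e^S/S$. □

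**Theorem 4.4.** *There are absolute constants $c_1,c_2>0$ such that*
$$c_1\frac m{\log m}\le\kappa_2(m)\le c_2\frac m{\log m}\qquad(m\ge2).$$
*The lower bound also holds for $\kappa_n(m)$ when $n\ge3$.*

*Proof.* For large $m$, the lower bound follows from Theorem 3.1 with the largest even $k\le m/2$. For the remaining $m$, use $\kappa_2(m)\ge1$. Adding variables on which the function does not depend settles $n\ge3$.

For the upper bound we may consider a model $P$ of type $m$, since $m/\log m$ increases for $m\ge3$. A model with only one distinct order is a power of a norm, hence convex. So let the orders be $k<m$, and put $r:=m/k$. Rescale the coordinates so that $P(x,0)=x^k$ and $P(0,y)=y^m$.

Let $z=(x,y)$, $u=(u_1,u_2)$, $w$, $t$, $K$ satisfy (2.3). Changing the signs of the coordinates, we assume $x,y\ge0$. We must show that $K\lesssim m/\log m$.

**(a) The shape of $B$.** No monomial of $P$ has degree one in the second variable, since $k-1/r$ is not an integer. Hence $P'(\pm1,0)=(\pm k,0)$, and (2.1) gives $|x'|\le1$ for $(x',y')\in B$. A segment from $(x',y')$ to one of $(\pm1,0)$ meets the vertical axis at height $y'/(1+|x'|)$. Hence $|y'|\le2$. In particular, $|w_1|\le\sqrt t$ and $|w_2|\le2\sqrt t$.

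Put $\gamma:=-u_1x/k$. Euler's relation gives
$$u_2y=m(1+\gamma),\qquad H:=u(z)=\max_Bu=m+(m-k)\gamma.$$
As $B$ contains $(\pm1,0)$ and $(0,\pm1)$, we have $|u_1|,|u_2|\le H$. From $K=u(Aw)/t$ we obtain
$$K\sqrt t\le\frac{|u_1|}k+\frac{2|u_2|}m\le\frac{3H}k.\tag{4.2}$$

Suppose $r<2$. Then no monomial has degree one in the first variable, so $y\le1$ by the same argument. If $\gamma>0$, then $u_2>0$ and $H<u_2y\le u_2$, which is impossible. Thus $H\le m$ and $K\le6$. From now on $r\ge2$, and $H>0$ gives $\gamma>-2$.

**(b) Growth on a horizontal line.** For $\xi\ge0$ and $\theta:=1+\xi$, convexity gives $(x+\xi,y)/\theta\in B$. Hence $P(\theta^{r-1}(x+\xi),y)\le\theta^m$. By quasiconvexity, $P(\cdot,y)\le\theta^m$ on $[x,\theta^{r-1}(x+\xi)]$.

Set $q(\zeta):=P(x(1-\zeta),y)$. This is a nonnegative quasiconvex polynomial of degree at most $k$, with $q(0)=1$ and $q'(0)=k\gamma$. Since $m/(r-1)\le2k$, the preceding estimate gives
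$$P(x+\xi,y)\le e^{m\xi},\qquad q(-\zeta)\le e^{2k\zeta}\qquad(\xi,\zeta\ge0).\tag{4.3}$$
The polynomial $q(-\zeta)(1-\zeta)^{2k}$ thus maps $[0,1]$ into $[0,1]$, and its degree is at most $3k$. Markov's inequality and (4.1) yield
$$\gamma+2\le9k,\qquad H\le9km,\qquad|q(\zeta)|\le e^{9k\sqrt{|\zeta|}}\quad(\zeta\in\mathbb C,\ |\zeta|\le1/2).\tag{4.4}$$

**(c) The bound $K\lesssim k^2\log m$.** The polynomial $P(\cdot,y)$ is monic of degree $k$ and is bounded by $e$ on $[x,x+1/m]$. By (4.1), its modulus on the unit circle is at most $M:=e(8m+2)^k$. The same bound holds for its coefficients. With $X:=M+1$ we get $P(\pm X,y)\le2X^k$.

Define $\theta\in\,]0,1[$ by $\theta^rX=1/2$. Homogeneity gives $P(\pm1/2,\theta y)\le2^{1-k}\le1$. Since $u\le H$ on $B$,
$$|u_1|/2\le-k\gamma+(1-\theta)m(1+\gamma).$$
Now $1-\theta\le\log(2X)/r\lesssim(k\log m)/r$. Hence $|u_1|\lesssim k^3\log m$. Also $|u_2|\le9km$, so (4.2) proves the claim.

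**(d) The bound $K\lesssim m/\log k$.** By (4.2) and (4.4), $K\sqrt t\le27m$. We may therefore assume that $k$ is large and that $K\ge m/\log k$. Then (4.2) excludes $\gamma\le0$, and we have
$$K\le3r(1+\gamma),\qquad\gamma\gtrsim k/\log k,\qquad t\lesssim\log^2k.$$
In particular $x,y>0$. It suffices to prove $\gamma\lesssim k/\log k$.

We first show that $P$ stays small along part of the tangent line $\{u=H\}$. With $\beta:=\gamma/(1+\gamma)$, parametrize this line by
$$\ell(\xi):=\big(x(1-\xi),\,y(1-\beta\xi/r)\big).$$
Then $u(A\ell(\xi))=1+\gamma\xi(1-1/r)$. By (2.1) and the bounds on $w$, we have $H\le u(w)\le3\sqrt t\,H$. So $\ell(\xi_0)=\theta w$ for some $\xi_0$ and some $\theta\in[1/(3\sqrt t),1]$. Since $u(A\ell(\xi_0))=\theta tK\ge K/3$ and $\gamma\le9k$, we get $\xi_0\gtrsim1/\log k$. Moreover $P(\theta w)\le t$. Pseudoconvexity and quasiconvexity now give
$$1\le P(\ell(\xi))\le t\qquad(0\le\xi\le2k^{-1/2}).\tag{4.5}$$

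By homogeneity,
$$q(\zeta(\xi))=(1-\beta\xi/r)^{-m}P(\ell(\xi)),\qquad\zeta(\xi):=1-(1-\xi)(1-\beta\xi/r)^{-r}.\tag{4.6}$$
Put $b:=\beta(1-1/r)\in[1/4,1]$ and $\varepsilon:=(1-\beta)/b\le2/\gamma$. Then
$$\zeta(0)=0,\qquad\zeta'(\xi)=b(\xi+\varepsilon)(1-\beta\xi/r)^{-r-1}.$$
On the interval $I:=[-\varepsilon,2k^{-1/2}]$, the last factor is $1+O(k^{-1/2})$. Since $\varepsilon\lesssim(\log k)/k$, the number $\zeta_*:=\zeta(-\varepsilon)$ belongs to $[-1/(2k),0]$. Define
$$Q(\omega):=q\Big(\zeta_*+\frac{b\omega^2}{2k^2}\Big),\qquad R:=\sqrt k,\qquad L:=k\varepsilon\lesssim\log k.$$

We check the assumptions of Lemma 4.3. For $|\omega|\le R$, the argument of $q$ has modulus at most $1/k$, so assumption (a) follows from (4.4).

As $\omega$ runs from $-iR$ to $iR$, this argument traverses a subinterval of $[-1/k,0]$ twice. There $q$ is quasiconvex, with $0\le q\le e^2$ by (4.3). The total variation is therefore at most $4e^2<30$, which gives assumption (b).

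For $\xi\in I$, define $\omega\ge0$ by $\zeta(\xi)=\zeta_*+b\omega^2/(2k^2)$. Integration of $\zeta'$ gives
$$\omega=k(\xi+\varepsilon)\big(1+O(k^{-1/2})\big)=k\xi+L+O(1).$$
These values of $\omega$ cover $[0,R]$. If $\xi\le0$, then $Q(\omega)\le e^2$. If $\xi\ge0$, then $(1-\beta\xi/r)^{-m}=e^{k\xi+O(1)}$, and (4.5), (4.6) give
$$e^{\omega-L}\lesssim Q(\omega)\lesssim t\,e^{\omega-L}.\tag{4.7}$$
As $t\lesssim\log^2k$, assumption (c) holds for large $k$.

The value $\omega=S=k^{1/12}$ corresponds to some $\xi>0$, because $L\lesssim\log k$. Lemma 4.3 and (4.7) give $e^{S-L}\lesssim e^S/S$. Hence $L\ge(\log k)/13$ for large $k$. Since $L\le2k/\gamma$, we conclude that $\gamma\le26k/\log k$.

Finally, use (c) when $k\le m^{1/3}$ and (d) otherwise. In both cases $K\lesssim m/\log m$. □

## 5 Smooth Functions and Vector-valued Maps

Both examples of this section use a consequence of Lemma 2.2. If a pseudoconvex function $\varphi$ of one variable has a multiplier with values in $[1/c,c]$ on an interval, then
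$$\varphi'(s)\le c^2\varphi'(t)\quad\text{for }s<t\text{ in that interval with }\varphi'(s)>0.\tag{5.1}$$

Smooth unimodal functions need not be quasar-convex [2, Example 35]. In the same spirit, analyticity cannot be weakened to infinite differentiability in Corollary 4.2.

**Example 1.** Let $f(0)=0$ and $f'(t)=te^{-1/t^2}(t^2+\sin^2t^{-2})$ for $t\ne0$. Then $f$ is of class $C^\infty$ and pseudoconvex. For $s_j:=(j\pi+\pi/2)^{-1/2}$ and $t_j:=(j\pi)^{-1/2}$ we have $f'(s_j)/f'(t_j)\to\infty$. By (5.1), $\kappa(f,0)=\infty$.

Let a finite dimensional space $Y$ be ordered by a closed convex cone $Y_+$. Following [9, Definition 4.3], a differentiable map $F:C\to Y$ is *colinvex* if it satisfies (1.1) in this order, with one positive scalar multiplier.

**Proposition 5.1.** *Let $Y_+$ be polyhedral and let $F$ be analytic and colinvex. On every compact convex $U\subset C$, the map $F$ has a multiplier bounded away from $0$ and $\infty$.*

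*Proof.* Write $Y_+=\{y:y_i^*(y)\ge0,\ 1\le i\le N\}$, and let $\lambda$ be a multiplier of $F$. Each $y_i^*\circ F$ is pseudoconvex. By Corollary 4.2, it has a multiplier $\lambda_i$ on $U$ with values in $[1/c,c]$, where $c$ can be taken independent of $i$.

The projection of $\lambda(w,x)$ onto $[1/c,c]$ lies between $\lambda(w,x)$ and $\lambda_i(w,x)$. Since (1.1) is affine in the multiplier, this projection is a multiplier of every $y_i^*\circ F$, hence of $F$. □

The assumption on the cone cannot be dropped, even for polynomial curves.

**Example 2.** Let $F(t):=(t^4/4,t^3/3,t^2/2)$. Order $\mathbb R^3$ by the cone whose dual is
$$Y_+^*:=\big\{(a,b,c):\sqrt{b^2+(c-2a)^2}\le2a\big\}.$$
Both cones are linear images of the Lorentz cone. A nonzero $y^*=(a,b,c)\in Y_+^*$ satisfies $a>0$ and $b^2-4ac\le-c^2$. Hence $(y^*\circ F)'(t)=t(at^2+bt+c)$ has the sign of $t$.

The map $F$ is colinvex. Indeed, fix $x,w$ and let $y^*$ run over the compact base $a=1$ of $Y_+^*$. If $x(w-x)>0$, then $y^*(F(w)-F(x))>0$, and a small $\lambda$ suits every $y^*$. If $x(w-x)<0$, a large $\lambda$ does. If $x(w-x)=0$, any $\lambda$ does.

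Now take $y^*:=(1,-\varepsilon\sqrt{4-\varepsilon^2},\varepsilon^2)$ with $0<\varepsilon<1$, and put $\varphi:=y^*\circ F$. Then $\varphi'(\varepsilon/2)\ge\varepsilon^3/8$ and $\varphi'(\varepsilon)\le\varepsilon^5/2$. Every multiplier of $F$ is a multiplier of $\varphi$. Letting $\varepsilon\to0$ in (5.1), we see that no multiplier of $F$ on a neighborhood of $0$ is bounded away from both $0$ and $\infty$.

## References

[1] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo and J.N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, *Math. Program.* 137 (2013) 453–476.

[2] M. Ahookhosh, J.M.M. de Brito, A. Kabgani, F. Lara and J. Yuan, Quasar-convex optimization: fundamental properties and high-order proximal-point methods, arXiv:2604.26735, 2026.

[3] C.R. Bector and C. Singh, B-vex functions, *J. Optim. Theory Appl.* 71 (1991) 237–253.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

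[5] K.L. Chew and E.U. Choo, Pseudolinearity and efficiency, *Math. Program.* 28 (1984) 226–239.

[6] J.-P. Crouzeix and J.A. Ferland, Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons, *Math. Program.* 23 (1982) 193–205.

[7] W. Fenchel, *Convex Cones, Sets and Functions*, Lecture notes, Princeton University, 1953.

[8] O. Hinder, A. Sidford and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, in *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[9] N.T.H. Linh and J.-P. Penot, Generalized affine maps and generalized convex functions, *Pac. J. Optim.* 4 (2008) 353–380.

[10] D. Martínez-Rubio, Global Riemannian acceleration in hyperbolic and spherical spaces, arXiv:2012.03618.

[11] D.J. Newman, Derivative bounds for Müntz polynomials, *J. Approx. Theory* 18 (1976) 360–362.

[12] A. Nishioka, Revisiting invex functions: explicit kernel constructions and characterizations, arXiv:2510.05523, 2025.

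[13] M. Pedramfar, R. Khanna, C.J. Quinn and V. Aggarwal, Tilted convexity and an exact offline-online separation, arXiv:2611.03472, 2026.

[14] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana Univ. Math. J.* 40 (1991) 1267–1275.

[15] I. Smart, On the continuity of the kernel of invex functions, *J. Math. Anal. Appl.* 197 (1996) 548–557.
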